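\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bbe}{\boldsymbol{\beta}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Condition}{Condition}
\newtheorem{Remark}{Remark}

\begin{document}
\title{\bf When do unlabeled data improve the rate of copula-based regression?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

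\begin{abstract}
Semi-supervised copula-based regression uses unlabeled covariates to estimate marginal distributions. We ask whether this can improve the rate of convergence of the out-of-sample risk. The copula is correctly specified and of fixed dimension, the margins are continuous and unknown, and the response has a bounded $q$th moment. We derive minimax rates in probability for $n$ labeled and $N$ unlabeled observations. For $q>2$ and positive dependence, the rate is $n^{-1}$ under the Frank copula and $n^{-(1-2/q)}$ under the Student's $t$, Clayton, Gumbel and Joe copulas, for every $N$. The Gaussian copula behaves differently. If it is nonsingular, with multiple correlation $r>0$, and $q>1+r^2$, the rate is $n^{-1}+n^{-a}+(n+N)^{-b}$ up to logarithms, with explicit exponents $a$ and $b<1$. We also find the exact logarithmic factors. At one critical value of $q$ we determine only the exponents. Once $q$ exceeds an explicit threshold, enough unlabeled data give a polynomial improvement over every supervised estimator. The rates are attained by a plug-in estimator trimmed to the observed range of the covariates. Without trimming, it can lose a power of $n$.
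\end{abstract}
\noindent\textbf{Keywords}: copula-based regression, heavy tails, hypercontractivity, minimax rate, semi-supervised learning

\section{Introduction}
When covariates are cheap and responses are expensive, one wants to know how much a sample of covariates alone is worth. For linear working models, it can reduce the asymptotic variance of a root-$n$ estimator \citep{CC18,Az22}. A better rate of convergence requires some link between the covariate distribution and the regression function; see \citet{Go19} for a general discussion in classification.

Copula models contain such a link. The regression function is determined by the copula and the margins, which leads to the plug-in estimator of \citet{Noh13}. \citet{GLZ24} estimate the covariate margins from the pooled labeled and unlabeled data. They then average over the Gaussian, Student's $t$, Gumbel, Clayton, Frank and Joe copulas and a mixture of these. In their pointwise central limit theorem, the unlabeled data change only the variance. Their risk theory compares an average with the best average and assumes bounded candidate regression functions, which excludes even the normal linear model. This leaves a basic question open. If a candidate copula is correct, how small can the out-of-sample risk be, and does its order depend on the unlabeled data?

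Related work addresses other aspects of the model. \citet{DVV14} and \citet{DD26} study misspecification. For Gaussian copula regression, \citet{CZ18} obtain optimal rates for the coefficients. They also bound a prediction error at covariate values away from the marginal tails, when the response is a Lipschitz function of its normal score. \citet{HJ14} relate the growth of conditional tail expectations to the strength of tail dependence. \citet{AEZ25} use unlabeled tail-dependent covariates to reduce the variance of extreme value estimators. We know of no earlier minimax rate for the integrated risk of copula-based mean regression with unknown margins and an unbounded response.

The integrated risk differs from the pointwise error because of the tails. A sample of size $k$ cannot locate marginal quantiles beyond level $1-1/k$, and the regression function may be large there. Unlabeled data move this limit for the covariates. They do not move it for the response, and the copula decides which limit matters more. We make four contributions.
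\begin{itemize}
\item[(a)] Under a smoothness condition that allows unbounded copula densities, we bound the risk of a trimmed plug-in estimator by two tail profiles of the copula. With one covariate and profiles of power--logarithmic order (Condition~\ref{c3}), the bound is the minimax rate.
\item[(b)] For a nonsingular Gaussian copula with multiple correlation $r>0$ and $q>1+r^2$ response moments, we find the minimax rate up to constants, except at one value of $q$. This gives the exact threshold in $q$ above which unlabeled data improve the exponent.
\item[(c)] For $q>2$ and positive dependence, we find the minimax rates for the other five families. None depends on $N$.
\item[(d)] We give a fixed Gaussian copula model in which, for $N=O(n)$, the untrimmed estimator is slower than the trimmed one by a power of $n$.
\end{itemize}

Section~\ref{s2} defines the estimator and the risk criterion. Section~\ref{s3} states the results, Section~\ref{s4} evaluates the exponents in examples, and Section~\ref{s5} concludes. The proofs are in the supplementary material that follows.

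\section{Model setup}\label{s2}
\subsection{Trimmed copula-based estimator}
Let $Y$ and $\X=(X_1,\ldots,X_p)^\top$ have continuous margins $F_0,F_1,\ldots,F_p$ and a copula $C$ whose density $c(\cdot;\bth_0)$ belongs to a parametric family. We observe independent copies $(Y_i,\X_i)$, $i\le n$, and further independent copies $\X_i$, $n<i\le n+N$. The target is $\mu(\x)=\E(Y\mid\X=\x)$. Put $m=\min(n+N,n^3)$ and
\[
\wh F_0(y)=\frac1{n+1}\sum_{i=1}^n\ind(Y_i\le y),\qquad
\wh F_j(x)=\frac1{m+1}\sum_{i=1}^m\ind(X_{ij}\le x).
\]
The cap on $m$ simplifies the proofs and affects none of the minimax rates. Given an estimator $\wh\bth$, the estimator of \citet{GLZ24}, which is that of \citet{Noh13} when $N=0$, is
\begin{equation}\label{plug}
\wh\mu(\x)=\frac{\sum_{i=1}^nY_i\,c\{\wh F_0(Y_i),\wh F_1(x_1),\ldots,\wh F_p(x_p);\wh\bth\}}
{\sum_{i=1}^nc\{\wh F_0(Y_i),\wh F_1(x_1),\ldots,\wh F_p(x_p);\wh\bth\}}.
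\end{equation}
Let $\mathcal B=\prod_{j=1}^p[\min_{i\le m}X_{ij},\max_{i\le m}X_{ij}]$ and let $\bar Y$ be the mean of the responses. Our trimmed estimator is
\[
\wt\mu(\x)=\wh\mu(\x)\ \text{ for }\x\in\mathcal B,\qquad \wt\mu(\x)=\bar Y\ \text{ for }\x\notin\mathcal B.
\]

\subsection{Risk criterion}
The out-of-sample risk of an estimator $\check\mu$ is $R(\check\mu)=\int(\check\mu-\mu)^2\,dP_{\X}$. For $q>1$, let $\mathcal P_q(C)$ be the set of distributions with copula $C$, continuous margins and $\E|Y|^q\le1$.

\begin{Definition}\label{d1}
A function $\psi(n,N)$ is a \emph{lower bound} if there is $\kappa>0$ such that, for all large $n$ and all $N\ge0$,
\[
\inf_{\check\mu}\sup_{P\in\mathcal P_q(C)}\PP\{R(\check\mu)\ge\kappa\psi(n,N)\}\ge1/6.
\]
It is the \emph{minimax rate} if, in addition, some estimator attains it, meaning that its risk is $O_p\{\psi(n,N)\}$ uniformly over $\mathcal P_q(C)$ and $N\ge0$.
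\end{Definition}
The lower bounds thus apply to estimators that know $C$ and $q$. The estimator $\wt\mu$ needs neither $\bth_0$ nor $q$.

\section{Asymptotic properties}\label{s3}
Throughout, $n\to\infty$ with $p$, $q$ and $C$ fixed. Constants in $\lesssim$, $\asymp$ and $O_p$ do not depend on $n$, $N$ or the margins.

\subsection{General risk bounds}
Let $L(v)=e^v/(1+e^v)$. Define the logit scores $V_0=L^{-1}\{F_0(Y)\}$ and $V_j=L^{-1}\{F_j(X_j)\}$, and put $V_*=\max_{1\le j\le p}|V_j|$. Write $TW=\E(W\mid\X)$ and $\|W\|_s=(\E|W|^s)^{1/s}$.

\begin{Definition}
Let $\mathcal F_q$ consist of the variables $W=f(|V_0|)$ with $f\ge0$ nondecreasing and $\|W\|_q\le1$. For $k\ge1$, the \emph{response profile} and the \emph{covariate profile} are
\[
A(k)=\sup_{W\in\mathcal F_q}\|T\{W\ind(|V_0|\ge\log k)\}\|_2^2,\qquad
B(k)=\sup_{W\in\mathcal F_q}\|\ind(V_*\ge\log k)\,TW\|_2^2.
\]
\end{Definition}
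Both depend only on $C$ and $q$. The first measures how much response tails of probability about $1/k$ can contribute to $\mu$. The second measures how much of $\mu$ can lie in such tails of the covariates.

In the following conditions, $u_j=L(v_j)$ and $\Lambda=1+\max_{0\le j\le p}|v_j|$.

\begin{Condition}\label{c1}
For $\bth$ in a neighborhood of $\bth_0$, the density $c(u_0,\ldots,u_p;\bth)$ is positive and continuously differentiable on the open cube, and
\[
\left|\frac{\partial\log c}{\partial v_j}\right|\lesssim\frac{\Lambda}{1+|v_j|}\quad(0\le j\le p),\qquad
\left\|\frac{\partial\log c}{\partial\bth}\right\|\lesssim\Lambda^2.
\]
\end{Condition}

\begin{Remark}\label{r1}
Condition~\ref{c1} holds in every dimension for the Gaussian and Student's $t$ copulas (nonsingular correlation matrix, fixed degrees of freedom), the Clayton and Frank copulas ($\theta>0$), and the Gumbel and Joe copulas ($\theta>1$). This is checked in Section~\ref{p0}. These parameter ranges are understood from now on.
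\end{Remark}

\begin{Condition}\label{c2}
$\wh\bth-\bth_0=O_p(n^{-1/2})$.
\end{Condition}

\begin{Remark}
For the six families, one may invert Kendall's tau on the labeled data. The distribution of this estimator does not depend on the margins.
\end{Remark}

\begin{Condition}\label{c3}
There are $a>0$ with $a\ne1$, $b\in(0,1)$ and $a',b'\ge0$ such that, for $k\ge1$,
\[
A(k)\lesssim k^{-a}(1+\log k)^{-a'},\qquad B(k)\lesssim k^{-b}(1+\log k)^{-b'}.
\]
\end{Condition}

\begin{Remark}\label{r3}
If $q>2$, the inequalities of Jensen and H\"older give $A(k),B(k)\le(2p/k)^{1-2/q}$ for every copula. Condition~\ref{c3} then always holds with $a=b=1-2/q$ and $a'=b'=0$.
\end{Remark}

\begin{Theorem}\label{t1}
Under Conditions~\ref{c1}--\ref{c3}, uniformly over $\mathcal P_q(C)$ and $N\ge0$,
\[
R(\wt\mu)=O_p\{n^{-1}+n^{-a}(\log n)^{-a'}+m^{-b}(\log m)^{-b'}\}.
\]
\end{Theorem}
Theorem~\ref{t1} requires no marginal densities. Its proof uses only the monotonicity and the moment bound of the quantile function of $Y$.

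\begin{Theorem}\label{t2}
Suppose that Conditions~\ref{c1}--\ref{c3} hold.
\begin{itemize}
\item[(i)] $n^{-1}+A(n)$ is a lower bound, even if $F_1,\ldots,F_p$ are known.
\item[(ii)] If $p=1$ and both relations in Condition~\ref{c3} hold with $\asymp$, then the minimax rate is $n^{-1}+A(n)+B(n+N)$, and $\wt\mu$ attains it.
\end{itemize}
\end{Theorem}
In case (ii), unlabeled data can improve the rate exactly when $B(n)$ is of larger order than $n^{-1}+A(n)$.

\subsection{Minimax rate under the Gaussian copula}
Let the normal scores $Z_j=\Phi^{-1}\{L(V_j)\}$, $0\le j\le p$, be jointly normal with nonsingular correlation matrix $\bSig$. With $\Z=(Z_1,\ldots,Z_p)^\top$, write
\[
\E(Z_0\mid\Z)=\bbe^\top\Z,\quad r^2=\mathrm{Var}(\bbe^\top\Z),\quad \rho_j=\E(Z_0Z_j),\quad \rho=\max\{|\rho_j|:\beta_j\ne0\}.
\]
Assume $r>0$. Since $r^2=\sum_j\beta_j\rho_j$, we have $0<\rho\le r<1$. For $q>1+r^2$, set
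\begin{equation}\label{ab}
a=\frac2{1+r^2}-\frac2q,\qquad b=\frac{q-1-r^2}{q-1-r^2+2\rho^2}.
\end{equation}
We estimate the entries of $\bSig$ by $\sin(\pi\wh\tau_{jl}/2)$, where $\wh\tau_{jl}$ is Kendall's tau on the labeled data. We delete the covariates with $|\wh\beta_j|\le n^{-1/4}$ and compute $\wt\mu$ from the rest. The deletion is unnecessary if all $\beta_j$ are nonzero.

\begin{Theorem}\label{t3}
For this Gaussian copula and $q>1+r^2$, let
\begin{equation}\label{rate}
\psi(n,N)=\frac1n+\frac{n^{-a}}{(\log n)^{r^2/(1+r^2)}}+\frac{(n+N)^{-b}}{\{\log(n+N)\}^{(1-b)/2}}.
\end{equation}
\begin{itemize}
\item[(i)] If $a\ne1$, then $\psi$ is the minimax rate, and $\wt\mu$ attains it.
\item[(ii)] If $a=1$, then $\psi$ is a lower bound, and $R(\wt\mu)=O_p(\psi+n^{-1+\epsilon})$ for every $\epsilon>0$.
\item[(iii)] The last term of \eqref{rate} is also a lower bound when $\mathcal P_q(C)$ is replaced by the distributions with copula $C$, continuous covariate margins and the known response margin $F_0(y)=1-y^{-q}$, $y\ge1$.
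\end{itemize}
\end{Theorem}
The exponent $b$ comes from Gaussian hypercontractivity \citep{Ne73}, applied conditionally on one covariate. The extremal functions of that inequality are exponentials, and accordingly the lower bound uses a lognormal response.

\begin{Remark}
The supervised exponent is $\min(a,b)$, and the exponent with unlimited unlabeled data is $\min(a,1)$. Put
\[
q_1=2+\frac{4(r^2-\rho^2)}{1-r^2},\qquad q_2=2+\frac{4r^2}{1-r^2}.
\]
By \eqref{ab}, $a>b$ if and only if $q>q_1$, and $a>1$ if and only if $q>q_2$. Hence unlabeled data cannot improve the exponent when $q\le q_1$. They raise it from $b$ to $a$ when $q_1<q\le q_2$. When $q>q_2$, they give the parametric rate $n^{-1}$ if and only if
\[
N\gtrsim n^{1/b}(\log n)^{-(1-b)/(2b)}.
\]
With one covariate, $q_1=2$. In every case, $N=O(n)$ leaves $\psi$ unchanged in order.
\end{Remark}

\begin{Remark}
The Pareto margin in (iii) has all moments of order below $q$, so the upper bound applies to it with exponents arbitrarily close to $a$ and $b$. If $q>q_1$ and $N\ge n^2$, then $\wt\mu$ is polynomially faster than the best supervised estimator that knows both $C$ and $F_0$, in the worst case over the covariate margins.
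\end{Remark}

\subsection{Minimax rates under the other copulas}
Call $C$ \emph{tail dependent} if $\liminf_{k\to\infty}k\,\PP(|V_0|\ge\log k,\ V_*\ge\log k)>0$. This holds for the Student's $t$, Clayton, Gumbel and Joe copulas, whose bivariate margins have a positive upper or lower tail dependence coefficient \citep{Joe14}.

\begin{Theorem}\label{t4}
Let $q>2$ and let Conditions~\ref{c1} and~\ref{c2} hold. The minimax rate is $n^{-(1-2/q)}$ if $C$ is tail dependent, and $n^{-1}$ if $C$ is a Frank copula. In both cases $\wt\mu$ attains it.
\end{Theorem}
Under tail dependence, knowing that a covariate is extreme does not help, because the corresponding responses have not been observed. Under the Frank copula, $\mu$ is bounded and the labeled data already give the parametric rate. Among the six families, only the Gaussian lies between these two cases.

\subsection{The role of trimming}
\begin{Theorem}\label{t5}
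For every $q>2$ and $\epsilon>0$, there is a distribution with $p=3$, a nonsingular Gaussian copula and $\E|Y|^q\le1$ for which the following holds. If $N=O(n)$ and Condition~\ref{c2} holds, then
\[
R(\wt\mu)=O_p(n^{-1+\epsilon})\qquad\text{and}\qquad\PP\{R(\wh\mu)\ge n^{-1+2/q-\epsilon}\}\to1,
\]
however $\wh\mu$ is defined at points where some $\wh F_j(x_j)=0$.
\end{Theorem}
An empirical distribution function clips a covariate that lies beyond the sample range. If the covariates are nearly collinear, the clipped point violates their linear relation, and \eqref{plug} can put most of its weight on the largest response.

\section{Numerical illustration}\label{s4}
Table~\ref{tab} evaluates Theorems~\ref{t3} and~\ref{t4} for a response with four moments. The entries are computed from the formulas, with logarithmic factors omitted. The rows with $\rho=r$ correspond to one covariate. The row with $\rho^2=1/8$ corresponds to four independent covariates with equal coefficients.

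\begin{table}[htbp]
\centering
\caption{Minimax rates when $q=4$.}\label{tab}
\begin{tabular}{lccc}
\hline
Copula&$N=0$&$N$ unlimited&$N$ needed\\\hline
Frank&$n^{-1}$&$n^{-1}$&$0$\\
Gaussian, $r^2=\rho^2=1/4$&$n^{-11/13}$&$n^{-1}$&$n^{13/11}$\\
Gaussian, $r^2=\rho^2=1/2$&$n^{-5/7}$&$n^{-5/6}$&$n^{7/6}$\\
Gaussian, $r^2=1/2$, $\rho^2=1/8$&$n^{-5/6}$&$n^{-5/6}$&$0$\\
Student's $t$, Clayton, Gumbel, Joe&$n^{-1/2}$&$n^{-1/2}$&$0$\\\hline
\end{tabular}
\end{table}

\section{Concluding remarks}\label{s5}
Under a moment condition on the response, the value of unlabeled data depends on the tails of the copula. For $q>2$, the Gaussian is the only one of the six families considered for which they can change the minimax rate. The gain requires $N$ of larger order than $n$, and pointwise limit theory does not show it.

Three questions remain. We have not determined the logarithmic factor at the critical value $q=q_2$. Our constants depend on the copula, so growing dimension and coefficients tending to zero need separate treatment. Finally, we do not know whether the cross-validated weights of \citet{GLZ24} preserve these rates when the response is heavy tailed.

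\section*{Supplementary material}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S\arabic{subsection}}

Let $\ell=L'$ be the logistic density. We use repeatedly that $\log\ell$ is $1$-Lipschitz, that $e^{-|v|}/4\le\ell(v)\le e^{-|v|}$, and that $e^{-s}\le\PP(|V_j|\ge s)\le2e^{-s}$ for $s\ge0$. By Markov's inequality,
\begin{equation}\label{env}
f(s)\le e^{s/q}\quad\text{whenever } f(|V_0|)\in\mathcal F_q.
\end{equation}

\subsection{Verification of Condition~\ref{c1}}\label{p0}
For the Gaussian copula, $\log c$ is a quadratic polynomial in the normal scores $z_j$, with coefficients smooth in $\bSig$. Mills' ratio gives $1+|z_j|\asymp(1+|v_j|)^{1/2}$ and $dz_j/dv_j\asymp(1+|v_j|)^{-1/2}$. The two derivatives in Condition~\ref{c1} are therefore $O[\{\Lambda/(1+|v_j|)\}^{1/2}]$ and $O(\Lambda)$, which suffices.

For the other families, let $\mathcal G$ be the class of positive $C^1$ functions whose logarithms have $v_j$-derivatives $O(1)$ and $\bth$-derivatives $O(\Lambda)$, for $\bth$ in a compact neighborhood of $\bth_0$. These logarithms are $O(\Lambda)$. Hence $\mathcal G$ is closed under sums, products, and powers with exponents smooth in $\bth$. It contains $u_j$, $1-u_j$, $-\log u_j$ and, for $\theta>1$, the function $s_j=1-(1-u_j)^\theta\ge u_j$. Below, $j$ runs from $0$ to $p$, and $a_k(\theta)$ denotes smooth positive coefficients. The Archimedean densities follow by repeated differentiation; see also \citet{HMM12}.

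\emph{Student's $t$.} With $d$ degrees of freedom, the $t$ quantile $y_j$ of $u_j$ satisfies $dy_j/dv_j\lesssim1+|y_j|$. The density is a constant times a product of powers of $\det\bSig$, $1+\mathbf y^\top\bSig^{-1}\mathbf y/d$ and $1+y_j^2/d$. Each factor lies in $\mathcal G$.

\emph{Clayton.} Here $c=a_1(\theta)s^{-p-1-1/\theta}\prod_ju_j^{-\theta-1}$, where $s=\sum_ju_j^{-\theta}-p$. Since $s\ge\max_ju_j^{-\theta}$, we have $s\in\mathcal G$.

\emph{Joe.} With $s=\prod_js_j$,
\[
c=\sum_{k=1}^{p+1}a_k(\theta)s^{k-1}(1-s)^{1/\theta-k}\prod_j(1-u_j)^{\theta-1}.
\]
This lies in $\mathcal G$ because $1-s=\sum_j(1-u_j)^\theta\prod_{i<j}s_i$ does.

\emph{Gumbel.} With $s=\sum_j(-\log u_j)^\theta$,
\[
c=\exp(-s^{1/\theta})\sum_{k=1}^{p+1}a_k(\theta)s^{k/\theta-p-1}\prod_j\frac{(-\log u_j)^{\theta-1}}{u_j}.
\]
The factor after the exponential lies in $\mathcal G$. The function $s^{1/\theta}$ has $v_j$-derivatives bounded by one. It lies in $\mathcal G$ and is $O(\Lambda)$, so its $\theta$-derivative is $O(\Lambda^2)$.

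\emph{Frank.} With $s=(1-e^{-\theta})^{-p}\prod_j(1-e^{-\theta u_j})\le1-e^{-\theta}$,
\[
c=\theta^p(1-e^{-\theta})^{-p}e^{-\theta\sum_ju_j}\sum_{k\ge1}k^ps^{k-1}.
\]
This is positive and smooth in $(u_0,\ldots,u_p,\theta)$ on the closed cube. \qed

\subsection{A pointwise error bound}
For $k\ge2$, define
\[
y_k(v)=(\log k-|v|)_+,\quad w_k(v)=1+\min\{|v|,y_k(v)\},\quad h_k(v)=\min\{1,\,w_k(v)(e^{|v|}/k)^{1/2}\}.
\]
The function $\log h_k$ is $3/2$-Lipschitz. The first lemma is a variant of classical weighted empirical process bounds \citep{Ma83}.

\begin{Lemma}\label{l1}
Let $V_{(1)}<\cdots<V_{(k)}$ be an ordered standard logistic sample, and let $\wh v=L^{-1}[\#\{i:V_{(i)}\le v\}/(k+1)]$. For each $\alpha>0$ there is $D$, independent of $k$, such that with probability at least $1-\alpha$,
\[
|V_{(1)}+\log k|\le D,\quad |V_{(k)}-\log k|\le D,\quad |\wh v-v|\le Dh_k(v)\ \text{ for all }v\in[V_{(1)},V_{(k)}].
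\]
\end{Lemma}
\begin{proof}
The first two bounds hold with some constant $D_0$, by symmetry and $\PP(V_{(k)}\le v)=L(v)^k$. Put $u=L(v)$ and $d(u)=\min(u,1-u)\asymp e^{-|v|}$. Let $G$ be the empirical distribution function of the $L(V_{(i)})$. Doob's inequality for the martingale $\{G(u)-u\}/(1-u)$, $u\le1/2$, and symmetry give
\[
\E\sup_{|v|\ge l}\{G(u)-u\}^2\lesssim e^{-l}/k,\qquad l\ge0.
\]
The sum of $w_k(l)^{-2}$ over integers $0\le l\le\log k+D_0$ is bounded in $k$. We sum over the shells $l\le|v|<l+1$ and apply Markov's inequality. With probability as close to one as desired,
\[
|G(u)-u|\lesssim w_k(v)(e^{-|v|}/k)^{1/2}\lesssim d(u)h_k(v)\quad\text{for all }|v|\le\log k+D_0.
\]
In this range $1/k\lesssim d(u)h_k(v)$, so $\wh u=kG(u)/(k+1)$ also satisfies $|\wh u-u|\lesssim d(u)h_k(v)$.

Now let $v\in[V_{(1)},V_{(k)}]$. If $h_k(v)$ is below a small constant, then $d(\wh u)\ge d(u)/2$. Otherwise $y_k(v)$ is bounded, and $d(u)\lesssim1/(k+1)\le d(\wh u)$. In both cases the mean value theorem gives $|\wh v-v|\lesssim|\wh u-u|/d(u)\lesssim h_k(v)$.
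\end{proof}

Fix $\gamma\in(0,1/2)$. With $v_*=\max_{1\le j\le p}|v_j|$, put
\[
\omega_0=\min\{1,\ (e^{|v_0|}/n)^\gamma,\ \Lambda^2(e^{|v_0|}/n)^{1/2}\},\qquad
\omega_1=\min\{1,\ (e^{v_*}/m)^\gamma\},\qquad \omega=\omega_0+\omega_1.
\]
Inside expectations, these are evaluated at $(V_0,\ldots,V_p)$.

\begin{Lemma}\label{l2}
Let Conditions~\ref{c1} and~\ref{c2} hold, and let $\alpha>0$. For all large $n$ and every distribution in $\mathcal P_q(C)$, there is $W\in\mathcal F_q$, not depending on the data, such that with probability at least $1-\alpha$,
\[
|\wt\mu(\x)-\mu(\x)|\lesssim\E(W\omega\mid\X=\x)\quad\text{for $P_{\X}$-almost every }\x.
\]
The constant may depend on $\alpha$ and $\gamma$.
\end{Lemma}
\begin{proof}
We work on an event of probability at least $1-\alpha$ on which $\|\wh\bth-\bth_0\|\lesssim n^{-1/2}$, $|\bar Y|\lesssim1$, and Lemma~\ref{l1} holds for the response ($k=n$) and for each covariate ($k=m$). Write $Y=g(V_0)$, where $g=F_0^{-1}\circ L$ is nondecreasing, and regard $c$ as a function of logit scores.

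Let $\x$ have scores $\bv=(v_1,\ldots,v_p)$. The conditional law $\pi$ of $V_0$ given $\X=\x$ has density proportional to $c(v_0,\bv;\bth_0)\ell(v_0)$, and $\mu(\x)=\pi(g):=\int g\,d\pi$. Suppose first that $\x\in\mathcal B$. For almost every such $\x$, we have $v_*\le\log m+O(1)$, and the scores $\wh v_j=L^{-1}\{\wh F_j(x_j)\}$ satisfy $|\wh v_j-v_j|\lesssim h_m(v_j)$.

\emph{Step 1: bracketing the order statistics.} For $1\le i\le n$, let
\[
t_i=L^{-1}\Big(\frac i{n+1}\Big),\qquad I_i=L^{-1}\Big(\Big[\frac{i-1/2}{n+1},\frac{i+1/2}{n+1}\Big)\Big).
\]
These intervals have equal logistic mass, and their union $J$ has endpoints $\pm\log(2n+1)$. For $t\in I_i$, set $\wh g(t)=Y_{(i)}$ and $\wh c(t)=c(t_i,\wh\bv;\wh\bth)$. Then
\[
\wh\mu(\x)=\int_J\wh g\,\wh c\,\ell\,dt\Big/\int_J\wh c\,\ell\,dt.
\]
Let $H(t)=\int_0^tds/h_n(s)$, an increasing $C^1$ bijection of $\mathbb R$. Since $h_n\le1$ and $\log h_n$ is Lipschitz,
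\begin{equation}\label{H}
|t'-t|\lesssim h_n(t)\quad\Longleftrightarrow\quad|H(t')-H(t)|\lesssim1,
\end{equation}
and either relation implies $h_n(t')\asymp h_n(t)$.

For $t\in I_i$ we have $|t-t_i|\lesssim e^{|t|}/n\lesssim h_n(t)$. Lemma~\ref{l1} gives $|t_i-V_{(i)}|\lesssim h_n(V_{(i)})$ for the ordered response scores. By \eqref{H}, $|H(V_{(i)})-H(t)|\le D_1$ for a constant $D_1$. Put $\tau_\pm(t)=H^{-1}\{H(t)\pm D_1\}$. Monotonicity of $g$ yields $g\circ\tau_-\le\wh g\le g\circ\tau_+$ on $J$. Hence $\mu_-\le\wh\mu(\x)\le\mu_+$, where $\mu_\pm$ is obtained by replacing $\wh g$ with $g\circ\tau_\pm$.

\emph{Step 2: a change of variable.} Fix a sign and let $J'=\tau_\pm(J)$. Substitute $v_0=\tau_\pm(t)$, so that $dt/h_n(t)=dv_0/h_n(v_0)$. With $\pi'=\pi(\cdot\mid J')$, we get
\[
\mu_\pm=\frac{\pi'(ge^\eta)}{\pi'(e^\eta)},\qquad
\eta(v_0)=\log\frac{\wh c(t)}{c(v_0,\bv;\bth_0)}+\log\frac{\ell(t)h_n(t)}{\ell(v_0)h_n(v_0)}.
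\]
For $t\in I_i$, both $|t-v_0|$ and $|t_i-v_0|$ are $O\{h_n(v_0)\}$. All score displacements are bounded, so Condition~\ref{c1} gives, on $J'$,
\begin{equation}\label{eta}
|\eta|\lesssim\frac{\Lambda h_n(v_0)}{1+|v_0|}+\sum_{j=1}^p\frac{\Lambda h_m(v_j)}{1+|v_j|}+n^{-1/2}\Lambda^2.
\end{equation}
Here $\Lambda\lesssim\log n\asymp\log m$, because $n\le m\le n^3$. For $k\in\{n,m\}$ and $y=y_k(v)$, we have $\log k\le(1+|v|)(1+y)$ and $h_k(v)\le(1+y)e^{-y/2}$. Therefore
\[
\frac{\Lambda h_k(v)}{1+|v|}\lesssim(1+y)^2e^{-y/2}\lesssim e^{-\gamma y}=\min\{1,(e^{|v|}/k)^\gamma\}.
\]
Since $w_n(v_0)\le1+|v_0|$, the first term of \eqref{eta} is also at most $\Lambda(e^{|v_0|}/n)^{1/2}$. The last term is $O(n^{-\gamma})$ and at most $\Lambda^2(e^{|v_0|}/n)^{1/2}$. Altogether, $|\eta|\lesssim\omega\le2$ on $J'$.

\emph{Step 3: comparison with $\mu$.} The endpoints of $J'$ lie within a constant $D_2$ of $-\log n$ and $\log n$. Define $f(s)=1+\sup_{|t|\le s+2D_2}|g(t)|$. The supremum is attained at an endpoint, and a bounded shift changes $\ell$ by a bounded factor. Hence $\|f(|V_0|)\|_q\lesssim1$. Write $f$ for $f(|v_0|)$. Then
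\[
|\mu_\pm-\pi'(g)|=\frac{|\pi'[\{g-\pi'(g)\}(e^\eta-1)]|}{\pi'(e^\eta)}
\lesssim\pi'(f\omega)+\pi'(f)\pi'(\omega)\le2\pi'(f\omega).
\]
The last step is Chebyshev's association inequality, which applies because $f$ and $\omega$ are both nondecreasing in $|v_0|$.

For $v_0\notin J'$ we have $|v_0|\ge\log n-D_2$. There $\omega\gtrsim1$ and $|\mu_\pm|\le\sup_{J'}|g|\le f$. Consequently
\[
|\mu_\pm-\mu(\x)|\le\pi(J')|\mu_\pm-\pi'(g)|+\int_{\mathbb R\setminus J'}|\mu_\pm-g|\,d\pi\lesssim\pi(f\omega),
\]
and the same bound holds for $|\wh\mu(\x)-\mu(\x)|$.

If $\x\notin\mathcal B$, then $v_*\ge\log m-O(1)$ and $\omega_1\gtrsim1$. As $f\ge\max(1,|g|)$, we again have $|\bar Y-\mu(\x)|\lesssim\pi(f\omega)$. Take $W=f(|V_0|)/\|f(|V_0|)\|_q$.
\end{proof}

\subsection{Proof of Theorem~\ref{t1}}
Choose $\gamma<1/2$ with $2\gamma>b$, and with $2\gamma>a$ if $a<1$. By Lemma~\ref{l2}, it suffices to bound $\|\omega_1TW\|_2$ and $\|T(W\omega_0)\|_2$ for $W\in\mathcal F_q$. For $s\ge0$ and fixed $\delta>0$,
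\[
\min\{1,(e^s/k)^\delta\}\lesssim\sum_{0\le l\le\log k}(e^l/k)^\delta\,\ind(s\ge l),
\]
where $l$ runs over integers. Thus
\[
\|\omega_1TW\|_2^2\lesssim\sum_{0\le l\le\log m}(e^l/m)^{2\gamma}B(e^l)\lesssim m^{-b}(\log m)^{-b'}.
\]
If $a<1$, Minkowski's inequality similarly gives
\[
\|T(W\omega_0)\|_2\lesssim\sum_{0\le l\le\log n}(e^l/n)^\gamma A(e^l)^{1/2}\lesssim n^{-a/2}(\log n)^{-a'/2}.
\]
If $a>1$, let $W_l=W\ind(l\le|V_0|<l+1)$. Then $\|TW_l\|_2\lesssim e^{-al/2}$, and $TW_l\lesssim e^l$ by \eqref{env}. Splitting at $V_*=(a+2)l$ and using $\PP(V_*>s)\le2pe^{-s}$, we obtain
\[
\|(1+V_*)^2TW_l\|_2\lesssim(1+l)^2e^{-al/2}.
\]
On the $l$th shell, $\Lambda\le(2+l)(1+V_*)$. The third entry in the definition of $\omega_0$ now gives
\[
\|T(W\omega_0)\|_2\lesssim n^{-1/2}\sum_{l\ge0}(1+l)^4e^{(1-a)l/2}\lesssim n^{-1/2}.
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{t2}}\label{p2}
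We use Le Cam's two-point method \citep[Chapter~2]{Ts09}. Take two models with regression functions $\mu_1,\mu_2$ and covariate densities $p_1,p_2$, and set
\[
\Delta=\int(\mu_1-\mu_2)^2\min(p_1,p_2).
\]
The risks of any function under the two models sum to at least $\Delta/2$. If the two laws of the data have total variation distance at most $2/3$, then under one of them the risk is at least $\Delta/4$ with probability at least $1/6$. So $\Delta$ is a lower bound.

This applies in particular when $k$ observations are each modified on an event of probability $1/(k+1)$. The two data sets then coincide with probability at least $e^{-1}>1/3$. We also use that a finite sum of lower bounds is a lower bound. Finally, strictly increasing transformations, even with jumps, preserve the copula and the continuity of the margins.

\emph{The term $n^{-1}$.} Take uniform covariate margins and $F_{0,t}(y)=y+ty(1-y)$ on $[0,1]$, for $0\le t\le1/2$. We have $y(1-y)\le2F_{0,t}(y)\{1-F_{0,t}(y)\}$. By Condition~\ref{c1}, the score for $t$ is $O(\Lambda)$, so the Fisher information is bounded. The squared Hellinger distance between one labeled observation at $0$ and at $t$ is therefore $O(t^2)$, and the law of the unlabeled data does not change. A small multiple $t$ of $n^{-1/2}$ makes the total variation distance at most $2/3$. The means of $Y$ differ by $t/6$, so $\Delta\ge t^2/36$.

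\emph{The term $A(n)$.} Keep uniform covariate margins. Choose $f(|V_0|)\in\mathcal F_q$ attaining at least half of the supremum $A(n)$. One of the nondecreasing functions
\[
g(v)=f(|v|)\ind(v\ge\log n),\qquad g(v)=-f(|v|)\ind(v\le-\log n)
\]
has $\|Tg(V_0)\|_2^2\ge A(n)/8$. Compare $Y=L(V_0)/2$ with $Y=\{L(V_0)+g(V_0)\}/2$. Both models lie in $\mathcal P_q(C)$. The responses agree outside an event of probability $1/(n+1)$, and $\Delta\ge A(n)/32$. This proves (i).

\emph{The term $B(n+N)$ when $p=1$.} Put $k=n+N$ and $t=\log k$, and let $D>0$. Take a variable attaining at least half of $B(ke^D)$, and split it according to the signs of $V_0$ and $V_1$. After reflecting $X_1$ if necessary, we obtain a nondecreasing $g$ with $\|g(V_0)\|_q\le1$ such that $\nu(v)=\E\{g(V_0)\mid V_1=v\}$ satisfies
\[
\int_{t+D}^\infty\nu^2\ell\ge B(ke^D)/16,\qquad\int_t^\infty\nu^2\ell\le B(k).
\]
Let $Y=\{g(V_0)+\delta L(V_0)\}/2$ with $0<\delta\le1$. Compare $X_1=V_1$ with $X_1=V_1+D\,\ind(V_1\ge t)$. For $x\ge t+D$, the two covariate densities are $\ell(x)\le\ell(x-D)$, and $\ell(x)\le4e^{-D}\ell(x-D)$. By the triangle inequality,
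\[
2\Delta^{1/2}\ge\tfrac14B(ke^D)^{1/2}-2e^{-D/2}B(k)^{1/2}-\delta.
\]
By assumption, $B(ke^D)\gtrsim e^{-bD}(1+D)^{-b'}B(k)$, with a constant free of $D$ and $k$. Since $b<1$, a large fixed $D$ and a small enough $\delta=\delta(k)$ give $\Delta\gtrsim B(k)$.

Theorem~\ref{t1} gives the matching upper bound when $n+N\le n^3$. Otherwise, split $W$ at $|V_0|=\log n$ and use \eqref{env} to get
\[
B(n^3)\lesssim A(n)+n^{2/q-3}\le A(n)+n^{-1}.
\]
This proves (ii). \qed

\subsection{Proof of Theorem~\ref{t3}}\label{p3}
The estimator $\wh\bbe$ is root-$n$ consistent and its law is free of the margins. With probability tending to one, exactly the covariates with $\beta_j=0$ are deleted. Deleting them leaves a Gaussian copula with the same $\mu$, $r$ and $\rho$. For the upper bounds we may thus assume that all $\beta_j\ne0$.

Write $\bar\Phi=1-\Phi$ and $\chi=q-1-r^2>0$. Define $t_k$ by $\bar\Phi(t_k)=1/(k+1)$, so that $V_j\ge\log k$ if and only if $Z_j\ge t_k$. For large $k$,
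\begin{equation}\label{mills}
t_k^2\asymp\log k,\qquad e^{-t_k^2/2}\asymp t_k/k.
\end{equation}

\emph{The response profile.} Let $Z_0'$ be a conditionally independent copy of $Z_0$ given $\Z$. The pair $(Z_0,Z_0')$ is standard bivariate normal with correlation $r^2$. Substituting $(t+x/t,\,t+y/t)$ in its density gives the familiar joint tail estimate \citep[cf.][]{LT96}
\[
\|T\ind(Z_0\ge t)\|_2^2=\PP(Z_0\ge t,Z_0'\ge t)\asymp t^{-2}e^{-t^2/(1+r^2)},\qquad t\ge1.
\]
By symmetry and \eqref{mills},
\[
A_0(k):=k^{2/q}\|T\ind(|V_0|\ge\log k)\|_2^2\asymp k^{-a}(1+\log k)^{-r^2/(1+r^2)}.
\]
The choice $W=(k/2)^{1/q}\ind(|V_0|\ge\log k)$ shows that $A(k)\gtrsim A_0(k)$. Conversely, \eqref{env} and a decomposition into shells give $A(k)^{1/2}\lesssim\sum_{l\ge0}A_0(ke^l)^{1/2}\lesssim A_0(k)^{1/2}$, because $a>0$. Hence $A\asymp A_0$.

\emph{The covariate profile.} The inequality of \citet{Ne73} states that
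\[
\|\E\{f(\xi)\mid\xi'\}\|_2\le\|f(\xi)\|_{1+\varrho^2}
\]
for a bivariate normal pair $(\xi,\xi')$ with correlation $\varrho$. Given $Z_j$, the proportion of the variance of $Z_0$ explained by $\bbe^\top\Z$ is $\varrho^2=(r^2-\rho_j^2)/(1-\rho_j^2)\le r^2$. With $s=1+\varrho^2<q$, we obtain for $W\in\mathcal F_q$
\[
\E\{(TW)^2\mid Z_j=z\}\le\{\E(W^s\mid Z_j=z)\}^{2/s}.
\]
When $\varrho=0$ this is an identity.

Let $Q_z$ be the density of $N(\rho_jz,1-\rho_j^2)$ with respect to $N(0,1)$, and let $s'=q/(q-s)$. H\"older's inequality and a Gaussian integral give
\[
\E(W^s\mid Z_j=z)\le\|Q_z(Z_0)\|_{s'}\lesssim\exp\left[\frac{(s'-1)\rho_j^2z^2}{2\{1+(s'-1)\rho_j^2\}}\right]
=\exp\left\{\frac{s\rho_j^2z^2}{2(\chi+2\rho_j^2)}\right\}.
\]
The equality uses $q-s(1-\rho_j^2)=\chi+2\rho_j^2$. Since $2\rho_j^2/(\chi+2\rho_j^2)\le1-b$, it follows that
\[
\E\{(TW)^2\mid Z_j=z\}\lesssim e^{(1-b)z^2/2}.
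\]
Integrating over $|z|\ge t_k$, summing over $j$ and using \eqref{mills}, we get
\[
B(k)\lesssim\int_{t_k}^\infty e^{-bz^2/2}dz\asymp k^{-b}(1+\log k)^{-(1-b)/2}.
\]

The upper bounds in (i) and (ii) now follow from Theorem~\ref{t1}. In (ii), we apply it with an exponent slightly below one in place of $a$. The cap on $m$ is harmless because $a/b=2(\chi+2\rho^2)/\{q(1+r^2)\}<2$. Theorem~\ref{t2}(i), whose proof uses only Condition~\ref{c1} and $A(n)<\infty$, shows that the first two terms of \eqref{rate} are lower bounds.

\emph{The lower bound for the last term.} Choose $j$ with $\beta_j\ne0$ and $|\rho_j|=\rho$. Reflecting $X_j$ if necessary, assume $\rho_j=\rho$. Put $k=n+N$ and $t=t_k$, and let
\[
\lambda=\frac{\rho t}{\chi+2\rho^2},\qquad Y=\exp(\lambda Z_0-q\lambda^2/2).
\]
Then $\E Y^q=1$. In the first model, take $\X=\Z$. In the second, change the $j$th covariate to $Z_j+t^{-1}\ind(Z_j\ge t)$. The two-point argument of Section~\ref{p2} applies, and it remains to bound $\Delta$ from below.

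We have $\mu_1(\z)=\exp\{\lambda\bbe^\top\z+\lambda^2(1-r^2-q)/2\}$ and $\E\mu_1(\Z)^2=e^{-\chi\lambda^2}$. For a large constant $K$, let
\[
\Omega=\{\z:\ t+t^{-1}\le z_j\le t+2t^{-1},\ \|\z\|\le Kt,\ \bbe^\top\z\ge\rho t/2\}.
\]
On $\Omega$, $\mu_2(\z)=\mu_1(\z-\mathbf e_j/t)$ and $p_2(\z)=p_1(\z-\mathbf e_j/t)\asymp p_1(\z)$, where $\mathbf e_j$ is the $j$th unit vector. The ratio $\mu_2/\mu_1=e^{-\lambda\beta_j/t}$ is a constant different from one and independent of $t$. Hence $\Delta\gtrsim\int_\Omega\mu_1^2p_1$.

Under the density proportional to $\mu_1^2p_1$, the vector $\Z$ is normal with unchanged covariance and mean $2\lambda(\rho_1,\ldots,\rho_p)^\top$. Condition on $Z_j=z\in[t+t^{-1},t+2t^{-1}]$. Then $\Z$ has mean $O(t)$ and bounded covariance, and $\bbe^\top\Z$ has mean $\rho z+2\lambda(r^2-\rho^2)\ge\rho t$. For large $K$ and $t$, the last two constraints in $\Omega$ thus hold with conditional probability at least $1/2$. Therefore
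\begin{equation}\label{mass}
\int_\Omega\mu_1^2p_1\gtrsim t^{-1}\exp\{-\chi\lambda^2-(t-2\lambda\rho)^2/2\}=t^{-1}e^{-bt^2/2}\asymp k^{-b}(\log k)^{-(1-b)/2}.
\end{equation}
This completes the proof of (i) and (ii).

\emph{Proof of (iii).} Use the same two covariate models with $Y=\bar\Phi(Z_0)^{-1/q}$. The first regression function is now $\nu(\bbe^\top\z)$, where
\[
\nu(s)=\E\big[\bar\Phi\{s+(1-r^2)^{1/2}\xi\}^{-1/q}\big],\qquad\xi\sim N(0,1).
\]
This is finite because $q>1$. It is log-convex because $\bar\Phi$ is log-concave and mixtures of log-convex functions are log-convex.

Chernoff's bound gives $\bar\Phi(z)^{-1/q}\ge\exp(\lambda'z-q\lambda'^2/2)$ for all $\lambda'\ge0$. Taking $\lambda'=\lambda$ shows that $\nu(\bbe^\top\z)$ dominates the previous $\mu_1$, so \eqref{mass} still holds. Taking $\lambda'=s/q$ shows that $\log\nu(s)\ge s^2/(2q)$ for $s\ge0$. By convexity, the slope of $\log\nu$ is at least a constant times $s$ for large $s$. On $\Omega$, a shift of $\bbe^\top\z$ by $\beta_j/t$ therefore changes $\log\nu$ by at least a positive constant in absolute value. So $|\mu_1-\mu_2|\gtrsim\mu_1$ on $\Omega$, and \eqref{mass} bounds $\Delta$ as before. \qed

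\subsection{Proof of Theorem~\ref{t4}}
Let $C$ be tail dependent. The upper bound follows from Theorem~\ref{t1} and Remark~\ref{r3}. For $W=(n/2)^{1/q}\ind(|V_0|\ge\log n)\in\mathcal F_q$, the Cauchy--Schwarz inequality gives
\[
A(n)\ge\|TW\|_2^2\ge\frac{[\E\{W\ind(V_*\ge\log n)\}]^2}{\PP(V_*\ge\log n)}\gtrsim n^{2/q-1}.
\]
Theorem~\ref{t2}(i) gives the lower bound.

For the Frank copula, the lower bound $n^{-1}$ also follows from Theorem~\ref{t2}(i). By Section~\ref{p0}, $c$ is bounded, bounded away from zero and jointly Lipschitz on the closed cube, for $\theta$ near $\theta_0$. In particular, $\mu$ is bounded. Since $\max_j\|\wh F_j-F_j\|_\infty=O_p(n^{-1/2})$ and $n^{-1}\sum_i|Y_i|=O_p(1)$, we have, uniformly in $\x$,
\[
|\wh\mu(\x)-\mu(\x)|\lesssim\Big|\frac1n\sum_{i=1}^n\{Y_i-\mu(\x)\}\,c\{F_0(Y_i),F_1(x_1),\ldots,F_p(x_p);\theta_0\}\Big|+O_p(n^{-1/2}).
\]
The summands have mean zero and bounded variance, so the integral of the square is $O_p(n^{-1})$. The complement of $\mathcal B$ has probability $O_p(m^{-1})$, and the error there is $O_p(1)$. \qed

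\subsection{Proof of Theorem~\ref{t5}}
Choose $r>0$ so small that $a>1$ in \eqref{ab}. Let $Z_1,Z_2,\xi,\xi'$ be independent standard normal variables. For a small $\delta>0$, put $\alpha=\{(1-\delta^2)/2\}^{1/2}$ and
\[
Z_3=\alpha(Z_1+Z_2)-\delta\xi,\qquad Z_0=r\xi+(1-r^2)^{1/2}\xi'.
\]
Take $\X=\Z$ and $Y=\kappa\bar\Phi(Z_0)^{-1/(q+\delta)}$, with $\kappa>0$ chosen so that $\E Y^q=1$. Then
\[
\bbe^\top\z=(r/\delta)\{\alpha(z_1+z_2)-z_3\},\qquad\rho=r\delta.
\]
As $\delta\to0$, $b\to1$. Theorem~\ref{t1} and the profile bounds of Section~\ref{p3} give the claim for $\wt\mu$.

Let $t_k$ be as in Section~\ref{p3}, and put $\zeta=(1+5\delta/r)t_m/(2\alpha)$. For small $\delta$, $\zeta<0.8\,t_m$. Let $\Omega$ be the set of covariate values with $z_1,z_2\in[\zeta,\zeta+1]$ and $|\bbe^\top\z|\le r$. The function $\mu$ is bounded on $\Omega$, uniformly in $n$. Since $m\asymp n$,
\[
P_{\X}(\Omega)=n^{-(1+5\delta/r)^2/(1-\delta^2)+o(1)}.
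\]

On $\Omega$ we have $z_3=(1+5\delta/r)t_m+O(1)$, which exceeds the sample maximum with probability tending to one. The estimated normal score $\wh z_3=\Phi^{-1}\{\wh F_3(z_3)\}$ then equals $t_m$. Since $\Phi^{-1}\circ L$ is Lipschitz, Lemma~\ref{l1} gives $\wh z_j=z_j+O_p(1)$ for $j=1,2$, uniformly on $\Omega$. The estimated index is thus $\wh S=\wh\bbe^\top\wh\z=5t_m+O_p(1)$. It is at least $4t_n$ throughout $\Omega$ with probability tending to one.

In \eqref{plug}, the weight of $Y_{(i)}$ is proportional to
\[
\exp\left\{\frac{z^2}2-\frac{(z-\wh S)^2}{2(1-\wh r^{\,2})}\right\}\quad\text{at }z=\Phi^{-1}\Big(\frac i{n+1}\Big)\le t_n.
\]
For $z\le t_n$, the derivative of the exponent is at least $z+(\wh S-z)\ge4t_n$. The derivative of $-\log\bar\Phi(z)$ is at most $2t_n$ there, for large $n$. Hence the weight of $Y_{(i)}$ is at most $(n+1-i)^{-2}$ times that of $Y_{(n)}$. Since $\sum_{l\ge1}l^{-2}<2$ and $Y>0$, we have $\wh\mu\ge Y_{(n)}/2$ on $\Omega$.

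Finally, $Y_{(n)}=n^{1/(q+\delta)+o_p(1)}$. With probability tending to one,
\[
R(\wh\mu)\ge n^{2/(q+\delta)-(1+5\delta/r)^2/(1-\delta^2)+o_p(1)}.
\]
Taking $\delta$ small enough completes the proof. \qed

\end{document}
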